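# The Price of Memoryless Exploration in Policy Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

An offline dataset can be used to design one exploration policy that is deployed without ever being updated. The existing design is called memoryless, but it reads the time step. We ask what it costs to explore with a policy that sees the current state and nothing else.

For horizon $H$ and accuracy $e^{-H/\log^2H}\le\varepsilon\le H^{-3}$, we show that the number of online episodes needed is $\exp\big(\widetilde\Theta(H^{1/3}\log^{2/3}(1/\varepsilon))\big)$, up to factors polynomial in the numbers of states and actions. The lower bound holds even when the dataset covers every transition. We also determine how the cost falls when exploration episodes may run past the horizon, and show that a doubly logarithmic number of bits of memory makes it polynomial.

## 1 Introduction

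Exploration algorithms usually revise their policy as data arrive. This is impractical when every policy must be inspected before use, or copied to many devices. Zhang and Zanette (2023) showed that offline data can take the place of these revisions. The transitions that occur often in the dataset define a *sparsified MDP*. Their algorithm designs one non-reactive policy and deploys it for $\widetilde O(H^2S^2A/\varepsilon^2)$ episodes, where $S$ and $A$ count the states and actions. It then solves the sparsified MDP to accuracy $\varepsilon$ for every reward.

They motivate non-reactive policies as memoryless ones, whose action is determined by the present state. The policy that they construct and analyze is more elaborate: it is a mixture of time-dependent policies. A single randomized time-dependent policy has the same expected visit counts as the mixture (Derman and Strauch, 1966), but that policy still needs a clock.

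**Exploration without a clock** The dynamics in this model do not depend on time, so one may hope that a fixed table from states to action probabilities is enough. Such a table is the simplest object to inspect, and it can be run by a system that stores nothing about an episode. In discounted MDPs the hope is justified, because such tables realize every discounted occupancy measure (Puterman, 1994).

With a finite horizon it is not. One table must serve all targets at once, and different targets may need to pass through the same states in different ways. Even with known dynamics, this conflict has a stretched exponential cost, whose exponent is the cube root of the horizon.

**Contributions** Let exploration episodes last $H+D$ steps, where $0\le D\le H$, and write

$$\Lambda(\ell)=\min\Big\{H^{1/3}\ell^{2/3},\ \frac{H\ell}{D}\Big\},$$

with the second term infinite when $D=0$.

- We design a memoryless policy from offline data that learns the sparsified MDP in $\mathrm{poly}(S,A)\exp(\widetilde O(\Lambda(\log\frac H\varepsilon)))$ episodes.
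- We prove a lower bound whose exponent matches up to a factor $\log^{2/3}H$. It matches up to a constant whenever the second term of $\Lambda$ is the smaller one.
- We show that $\log_2\log(SAH/\varepsilon)+O(1)$ bits of memory suffice for polynomial sample complexity. A clock uses $\log_2H$ bits.

## 2 Related Work

To our knowledge, the best coverage attainable by a single memoryless policy in a known finite-horizon MDP has not been studied before.

**Passive data collection** We use the protocol and the sparsified MDP of Zhang and Zanette (2023). Xiao et al. (2022) prove that a logging policy chosen without knowledge of the MDP needs $\Omega(A^{\min\{S-1,H\}}/\varepsilon^2)$ episodes. Their obstruction is an unknown route, whereas all routes in our lower bound are known. Wagenmaker et al. (2024) design collections of exploration policies in a simulator.

**Reward-free exploration** Algorithms for this problem deploy time-dependent policies (Jin et al., 2020; Li et al., 2023; Ridel and Cohen, 2026). Rewarding a state-action pair for having low occupancy is a standard idea (Hazan et al., 2019; Li et al., 2023; Amortila et al., 2024), and we use it too. Mutti et al. (2022) show that history helps to maximize the entropy of a single trajectory. Our lower bound concerns expected visit counts, for which a clock is already as good as the whole history.

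**Stationary policies at a finite horizon** The closest structural results treat one target at a time. For long horizons, Li et al. (2021) show that some stationary policy attains an $S^{-O(S)}$ fraction of the best expected number of visits to a given pair $(s,a)$. Zhang et al. (2022) obtain a constant fraction for episodes that start at $s$. Both compare with a discounted problem, as we do for large $D$. Both use different policies for different targets, so the conflict studied here does not arise.

**Techniques** The lower bound uses the Carne–Varopoulos inequality. Our design is an equilibrium among states, in the spirit of consistent planning (Strotz, 1955), and we use its first-order condition much as one does for log-optimal portfolios (Bell and Cover, 1980). The small-memory design uses Doob transforms.

## 3 Setup

Logarithms are natural unless marked, and $c,C$ denote positive universal constants. Throughout, $H\ge2$ and $\varepsilon,\delta\in(0,1)$.

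**Markov decision process** An MDP has states $\mathcal S$, actions $\mathcal A$, a known initial state $s_1$ and a time-homogeneous kernel $P$. Rewards are functions $r:\mathcal S\times\mathcal A\to[0,1]$. We also use substochastic kernels $p$, whose missing mass goes to an absorbing state $s^\dagger$ with reward zero.

Let $d_T^\pi(s,a;p)$ be the expected number of visits to $(s,a)$ in the first $T$ steps of policy $\pi$, and put

$$V_T(p,r,\pi)=\sum_{s,a}d_T^\pi(s,a;p)\,r(s,a),\qquad V_H^*(p,r)=\max_\pi V_H(p,r,\pi).$$

The maximum is over all policies, including history-dependent ones.

**Memory** A policy is *memoryless* if it draws every action afresh from a fixed distribution $\pi(\cdot\mid s)$. A *finite-memory controller* carries a variable $z$ from a finite set, with a fixed initial value. It draws its action from a distribution that depends on $(s,z)$. After the transition $(s,a,s')$, it redraws $z$ from a distribution that depends on $(z,s,a,s')$. Neither rule depends on time.

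**Sparsified MDP** The offline dataset consists of $N$ independent triples with $(s,a)\sim\mu$ and $s'\sim P(\cdot\mid s,a)$. Its counts are $N(s,a)$ and $N(s,a,s')$. Call a triple *known* if

$$N(s,a,s')\ge\Phi:=6H^2\log(12HS^2A/\delta).$$

The sparsified kernel $P^\dagger$ equals $P$ on known triples and is zero elsewhere. The empirical sparsified kernel $\widehat P^\dagger$ equals $N(s,a,s')/N(s,a)$ on known triples and is zero elsewhere.

### 3.1 Interaction protocol

Fix an integer $0\le D\le H$ and let $T=H+D$. Zhang and Zanette use episodes with $D=0$. The learner, which may be randomized, goes through three phases.

- In the **offline phase** it chooses a policy $\pi_{ex}$ from the dataset.
- In the **online phase** it runs $\pi_{ex}$ for $K$ episodes of $T$ steps.
- In the **planning phase** it maps each reward $r$ to a policy $\pi_{final}^r$, which may be of any kind.

The goal is that, with probability at least $1-\delta$,

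$$V_H^*(P^\dagger,r)-V_H(P^\dagger,r,\pi^r_{final})\le\varepsilon\quad\text{for all }r.\tag{1}$$

Except in Theorem 5.4, $\pi_{ex}$ must be memoryless.

## 4 Algorithm: one action rule for every deadline

### 4.1 Intuition

This subsection is informal. Suppose that a corridor of $m$ states must be crossed in both directions, for different targets. A memoryless policy performs a birth-and-death chain there, so one of the two crossings takes less than $H$ steps only with probability about $e^{-m^2/H}$. The designer can give up one direction. However, $H/m$ corridors can be linked so that doing this everywhere forces a route through $H/m$ transitions of probability $e^{-\ell}$ each. The losses $m^2/H$ and $H\ell/m$ balance at $H^{1/3}\ell^{2/3}$.

To show that no MDP is much worse, we let each state compromise among all the deadlines that it might face. It maximizes a weighted sum of concave utilities, one for each possible number of remaining steps. The correct scale for these utilities depends on the clock and ranges over a factor $e^{\pm L}$, where $L\approx\log(H/\varepsilon)$. We use a utility that changes slowly, over a logarithmic scale $g\gg L$. At an optimum, using the wrong scale then has only a second-order cost, $(L/g)^2$ per step. The slowness costs $g\log H$ once. Balancing this with $HL^2/g^2$ gives the cube root again.

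### 4.2 Self-consistent policies

Set

$$\tau=\frac{\varepsilon}{24H},\qquad L=\log\frac{4H}{\tau},\qquad \alpha_1=9\big(HL^2\log^2(4H)\big)^{1/3},\qquad\alpha_2=\frac{HL}{D},$$

and let $\alpha=\min\{\alpha_1,\alpha_2\}$ and $\theta=\tau e^{-\alpha}/(4SA)$.

Fix a kernel $p$. A memoryless policy $\pi$ defines the positive reward

$$w^\pi(s,a)=\frac{\theta}{\max\{\theta,\ d_T^\pi(s,a;p)\}}.$$

A *score* assigns to each state $s$ a function $U_s(q;\pi,w)$ of an action distribution $q$, a memoryless policy $\pi$ and a positive reward $w$. We require it to be jointly continuous, and concave in $q$.

**Definition 4.1.** A memoryless policy $\pi$ is *stable for $w$* if $\pi(\cdot\mid s)$ maximizes $U_s(\cdot\,;\pi,w)$ at every state. It is *self-consistent* if it is stable for $w^\pi$.

Every score has a self-consistent policy. Indeed, the correspondence

$$\pi\mapsto\prod_s\arg\max_qU_s(q;\pi,w^\pi)$$

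on a product of simplices has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point.

### 4.3 Offline design of experiments

The exploration policy $\pi_{ex}$ is a self-consistent policy for $p=\widehat P^\dagger$. We use the first score below if $\alpha_1\le\alpha_2$, and the second otherwise.

**Deadline score** Put

$$g=4\Big(\frac{HL^2}{\log(4H)}\Big)^{1/3},\qquad\eta=\frac{2L^2}{g^2},\qquad\beta=1-\frac1H,\qquad f(x)=\frac{2Hx^{1/g}}{1+2Hx^{1/g}}.$$

We will assume $L\log(4H)\le H$, which gives $g\ge4L>2$. Define values that are inflated by $e^\eta$ at each step: $R_0=0$ and, for all $b\ge1$,

$$G_b(s,a)=w(s,a)+\sum_{s'}p(s'\mid s,a)R_{b-1}(s'),\qquad R_b(s)=e^\eta\sum_a\pi(a\mid s)G_b(s,a).\tag{2}$$

The score is

$$U_s(q;\pi,w)=\sum_{b\ge1}\beta^bf\Big(e^\eta\sum_aq(a)G_b(s,a)\Big).$$

It is concave in $q$ because $f$ is concave. It is continuous because $0\le f<1$, so the series converges uniformly.

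**Discounted score** Here $U_s(q;\pi,w)=\sum_aq(a)Q^\pi(s,a)$, where $Q^\pi$ is the action-value function for the reward $w$ and the discount factor $e^{-L/D}$.

### 4.4 Online and planning phase

Let $n=\lceil32H^4\varepsilon^{-2}(S+\log(3SA/\delta))\rceil$.

> **Algorithm 1** (Memoryless policy design)
>
> 1. Form $\widehat P^\dagger$ and choose $\pi_{ex}$ as in Section 4.3.
> 2. Run $\pi_{ex}$ for $K=\lceil64Hn/\theta\rceil$ episodes.
> 3. For each pair observed at least $n$ times, let $\widetilde P^\dagger(\cdot\mid s,a)$ be the empirical law of its first $n$ online successors, with the entries of unknown triples set to zero. Set all other rows to zero.
> 4. Given $r$, return an optimal $H$-step policy for $(\widetilde P^\dagger,r)$, found by value iteration.

## 5 Main Result

**Theorem 5.1 (Upper bound).** Suppose $L\log(4H)\le H$. For every MDP, every $\mu$ and every $N$, Algorithm 1 achieves (1) with probability at least $1-\delta$. It deploys one memoryless policy for

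$$K\le\frac{CH^6SA\,\big(S+\log(SA/\delta)\big)}{\varepsilon^3}\exp\Big(\min\Big\{9\big(HL^2\log^2(4H)\big)^{1/3},\ \frac{HL}D\Big\}\Big)$$

episodes, where $L=\log(96H^2/\varepsilon)$.

A lower bound must limit $N$, since a large enough dataset solves the problem without online data.

**Theorem 5.2 (Lower bound).** Let $H$ be sufficiently large, $1\le\ell\le H$, and $1\le N\le e^{-2\ell}/(512\varepsilon^2)$. There is a finite family of MDPs with two actions and $S=O(H^{4/3})$ states such that the following holds for every $\mu$. Any learner that deploys one memoryless policy for

$$K\le\tfrac18\exp\big(\Lambda(\ell)/2048\big)$$

episodes fails on some member of the family: with probability at least $5/16$, there is a reward for which its output is not $\varepsilon$-optimal under $P$.

If also $\mu$ is uniform and $N\ge4Se^\ell\Phi$, then $P^\dagger=P$ with probability at least $15/16$ on every member. In that case (1) fails with probability at least $1/4$.

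To compare the bounds, fix $\delta=1/8$. Let $K^*$ be the least number of episodes with which a memoryless design can meet the goal of Section 3.1 on all two-action MDPs with at most $H^2$ states, for all $\mu$ and $N$.

**Corollary 5.3.** For large $H$ and $e^{-H/\log^2H}\le\varepsilon\le H^{-3}$,

$$c\,\Lambda\big(\log\tfrac1\varepsilon\big)\ \le\ \log K^*\ \le\ C\,\Lambda\big(\log\tfrac1\varepsilon\big)\log^{2/3}H.$$

If $D\ge H^{2/3}\log^{1/3}(1/\varepsilon)$, then $\log K^*=\Theta\big(\frac HD\log\frac1\varepsilon\big)$.

Theorem 5.2 and the corollary are proved in Appendix B. Three cases illustrate the results.

**No extra steps** Take $D=0$ and $\varepsilon=H^{-3}$. On the hard instances, the design of Zhang and Zanette needs polynomially many episodes in $H$. Every memoryless design needs $\exp(cH^{1/3}\log^{2/3}H)$. The offline data still help greatly: the cost is subexponential in $H$, while without them it is exponential (Xiao et al., 2022).

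**Longer episodes** If $D$ is a fixed fraction $\gamma$ of $H$, then $K^*=\varepsilon^{-\Theta(1/\gamma)}$. At inverse-polynomial accuracy, memoryless exploration therefore has polynomial cost exactly when $D=\Omega(H)$.

**A few bits of memory** The superpolynomial cost can also be removed without longer episodes. At inverse-polynomial accuracy and polynomial size, the memory needed is exponentially smaller than a clock. Appendix C proves the following.

**Theorem 5.4.** Let $D=0$. From the offline dataset one can design a controller with $O(\log(SAH/\varepsilon))$ memory states that achieves (1) with probability at least $1-\delta$ after $(SAH/\varepsilon)^{C}\log(2/\delta)$ episodes.

These results concern sample complexity. We do not claim that the fixed points can be found in polynomial time, or that the polynomial factors and the memory size in Theorem 5.4 are optimal. We also do not know whether the factor $\log^{2/3}H$ is necessary.

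## 6 Proof

We derive Theorem 5.1 from two lemmas, which are proved in Appendix A.

**Stable policies collect reward** The first lemma is the core of the argument. It applies to every stable policy, and so in particular to the one supplied by the fixed-point theorem.

**Lemma 6.1.** Let $p$ be any kernel and let $w$ take values in $(0,1]$, with $V_H^*(p,w)\ge\tau$.

(a) If $L\log(4H)\le H$ and $\pi$ is stable for $w$ under the deadline score, then $V_H(p,w,\pi)\ge\frac\tau2e^{-\alpha_1}$.

(b) If $D\ge1$ and $\pi$ is stable for $w$ under the discounted score, then $V_T(p,w,\pi)\ge\frac\tau2e^{-\alpha_2}$.

**From coverage to learning** Say that a policy $\pi$ is a *$\theta$-cover* for $p$ if the set

$$B=\{(s,a):d_T^\pi(s,a;p)\le\theta\}$$

satisfies $V_H^*(p,\mathbf 1_B)\le\tau$. Thus the pairs that $\pi$ neglects are rarely visited by any policy.

**Lemma 6.2.** Let $\theta>0$ be arbitrary, and let $\pi_{ex}$ be any policy chosen from the offline data that is a $\theta$-cover for $\widehat P^\dagger$. Then steps 2–4 of Algorithm 1 achieve (1) with probability at least $1-\delta$.

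**Combining the lemmas** Let $p=\widehat P^\dagger$ and $\pi=\pi_{ex}$. By the definition of $w^\pi$,

$$V_H(p,w^\pi,\pi)\le V_T(p,w^\pi,\pi)\le SA\theta<\frac\tau2e^{-\alpha}.$$

Since $\pi$ is stable for $w^\pi$, Lemma 6.1 forces $V_H^*(p,w^\pi)<\tau$. As $w^\pi\ge\mathbf 1_B$, the policy is a $\theta$-cover. Lemma 6.2 gives (1), and substituting $n$ and $\theta$ gives the bound on $K$. ∎

## A Proof of the main result

### A.1 Changing the scale of the utility

**Lemma A.1.** Suppose $g\ge4L$. For all $R,G>0$ and $v\in[e^{-L},e^L]$,

$$f(G/v)-f(R/v)\le f'(R)\,(e^\eta G-R).$$

*Proof.* Let $\phi(x)=xf'(x)=f(x)(1-f(x))/g$. Then

$$\Big|\frac{d\log\phi}{d\log x}\Big|=\frac{|1-2f(x)|}{g}\le\frac1g.$$

So $\rho:=\phi(R/v)/\phi(R)$ lies in $[e^{-u},e^u]$, where $u=L/g\le1/4$.

The function $y\mapsto f(y^2R/v)$ is concave, since it is an increasing concave function of $y^{2/g}$. Bound it by its tangent at $y=1$ and put $y=\sqrt{G/R}$. This gives

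$$f(G/v)-f(R/v)\le2\rho\,\phi(R)(y-1).$$

The right side of the lemma equals $\phi(R)(e^\eta y^2-1)$. It therefore suffices to show that $e^\eta y^2-2\rho y+2\rho-1\ge0$ for all $y$. The minimum of this quadratic is

$$2\rho-1-\rho^2e^{-\eta}=\rho^2\big[(1-e^{-\eta})-(1-1/\rho)^2\big].$$

We have $|1-1/\rho|\le e^u-1\le1.2u$. Since $\eta=2u^2\le1/8$, we also have $1-e^{-\eta}\ge\eta(1-\eta/2)\ge1.8u^2$. The bracket is therefore nonnegative. ∎

### A.2 Proof of Lemma 6.1(a)

Let $R_b,G_b$ be given by (2). They are positive for $b\ge1$ because $w>0$.

**Step 1: stability gives an inequality at every scale.** Fix $(s,a)$ and move $\pi(\cdot\mid s)$ a fraction $t$ of the way towards action $a$. Stability gives

$$\sum_{b\ge1}\beta^b\,\frac{f\big((1-t)R_b(s)+te^\eta G_b(s,a)\big)-f(R_b(s))}{t}\le0\qquad(0<t\le1).$$

By concavity, each quotient increases as $t\downarrow0$. Each is at least its value at $t=1$, which is at least $-1$. Monotone convergence yields

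$$\sum_{b\ge1}\beta^bf'(R_b(s))\big(e^\eta G_b(s,a)-R_b(s)\big)\le0.$$

By Lemma A.1, for every $v\in[e^{-L},e^L]$,

$$\sum_{b\ge1}\beta^bf\big(R_b(s)/v\big)\ \ge\ \sum_{b\ge1}\beta^bf\big(G_b(s,a)/v\big).\tag{3}$$

**Step 2: truncated optimal values.** Let $W_0=0$. For $1\le h\le H$, let $W_h(s)$ equal

$$\max_a\Big[w(s,a)+\sum_{s'}p(s'\mid s,a)W_{h-1}(s')\Big]$$

if this number is at least $e^{-L}$, and zero otherwise. Every nonzero $W_h(s)$ lies in $[e^{-L},H]\subset[e^{-L},e^L]$. Each truncation loses at most $e^{-L}=\tau/(4H)$, so

$$W_H(s_1)\ge V_H^*(p,w)-\tau/4\ge\tau/2.$$

**Step 3: an invariant.** We claim that whenever $W_h(s)>0$,

$$\sum_{b\ge1}\beta^bf\big(R_b(s)/W_h(s)\big)\ge Hf(1)\beta^h.\tag{4}$$

The claim is vacuous for $h=0$. Let $h\ge1$ and $v=W_h(s)>0$, and let $a$ attain the maximum in Step 2. The numbers

$$\lambda_0=\frac{w(s,a)}v,\qquad\lambda_{s'}=\frac{p(s'\mid s,a)W_{h-1}(s')}{v}$$

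sum to one. Since $f$ is increasing and concave, (2) gives

$$f\big(G_b(s,a)/v\big)\ge\lambda_0f(1)+\sum_{s':\lambda_{s'}>0}\lambda_{s'}\,f\big(R_{b-1}(s')/W_{h-1}(s')\big).$$

Multiply by $\beta^b$ and sum over $b\ge1$. The coefficient of $\lambda_0$ becomes $Hf(1)\beta\ge Hf(1)\beta^h$. By induction, the coefficient of each $\lambda_{s'}$ is at least $\beta\cdot Hf(1)\beta^{h-1}$. Now (3) proves (4).

**Step 4: the value at the deadline.** Apply (4) at $s_1$ with $h=H$ and $v=W_H(s_1)$. The terms with $b>H$ sum to at most $H\beta^{H+1}$. Since $R_b$ is nondecreasing in $b$, the remaining terms sum to at most $Hf(R_H(s_1)/v)$. Hence

$$f\big(R_H(s_1)/v\big)\ge\beta^H\big(f(1)-\beta\big)\ge\frac14\Big(\frac1H-\frac1{2H+1}\Big)\ge\frac1{8H}.$$

As $f(x)\le2Hx^{1/g}$, this implies $R_H(s_1)\ge v(4H)^{-2g}$. Unrolling (2) gives $R_H(s_1)\le e^{\eta H}V_H(p,w,\pi)$. Therefore

$$V_H(p,w,\pi)\ge\frac\tau2\exp\Big(-\frac{2HL^2}{g^2}-2g\log(4H)\Big).$$

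For our choice of $g$, the two losses in the exponent add up to $(\frac18+8)(HL^2\log^2(4H))^{1/3}\le\alpha_1$. ∎

### A.3 Proof of Lemma 6.1(b)

Let $\gamma=e^{-L/D}$. A stable policy is greedy for its own action values. Its value therefore solves the Bellman optimality equation, and the policy is optimal for the discounted problem.

The optimal discounted value is at least $\gamma^HV_H^*(p,w)\ge\gamma^H\tau$. The discounted value of $\pi$ is at most $V_T(p,w,\pi)+\gamma^{H+D}/(1-\gamma)$. Here $\gamma^D=\tau/(4H)$ and $1/(1-\gamma)\le1+D/L\le2H$. Thus $V_T(p,w,\pi)\ge\gamma^H\tau/2=\frac\tau2e^{-\alpha_2}$. ∎

### A.4 Proof of Lemma 6.2

We use the multiplicative accuracy lemma of Zhang and Zanette (2023, Appendices A.3.1 and A.3.5). For $H\ge2$ and the threshold $\Phi$ of Section 3, with probability at least $1-\delta/6$,

$$(1-1/H)\widehat P^\dagger\le P^\dagger\le(1+1/H)\widehat P^\dagger\quad\text{on }\mathcal S\times\mathcal A\times\mathcal S.$$

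Fix a dataset with this property. Multiplying along trajectories, and using $P\ge P^\dagger$ and $T\le2H$, we obtain for every policy

$$d_T^\pi(s,a;P)\ge\tfrac1{16}\,d_T^\pi(s,a;\widehat P^\dagger),\qquad d_H^\pi(s,a;P^\dagger)\le3\,d_H^\pi(s,a;\widehat P^\dagger).\tag{5}$$

Let $B$ be the set in the definition of a cover. By (5), an online episode visits a given pair outside $B$ with probability at least $\theta/(32H)$. The number of episodes that do so is binomial with mean at least $2n$. It is smaller than $n$ with probability at most $e^{-n/4}\le\delta/(3SA)$.

Generate the successive online successors of each pair from an i.i.d. sequence drawn in advance. By Hoeffding's inequality and a union bound over subsets of $\mathcal S$, the empirical law of the first $n$ terms has $\ell_1$ error above $\varepsilon/(4H^2)$ with probability at most

$$2^S\exp\big(-n\varepsilon^2/(32H^4)\big)\le\delta/(3SA).$$

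Setting the same entries to zero in both kernels cannot increase this error. So, with total probability at least $1-\delta$, every row of $\widetilde P^\dagger$ outside $B$ is within $\varepsilon/(4H^2)$ of the corresponding row of $P^\dagger$.

For any reward and any time-dependent Markov policy, telescoping the Bellman equations gives

$$\begin{aligned}\big|V_H(P^\dagger,r,\pi)-V_H(\widetilde P^\dagger,r,\pi)\big|&\le H\sum_{s,a}d_H^\pi(s,a;P^\dagger)\,\big\|(P^\dagger-\widetilde P^\dagger)(\cdot\mid s,a)\big\|_1\\&\le H\Big(H\cdot\frac{\varepsilon}{4H^2}+2\cdot3\tau\Big)=\frac\varepsilon2.\end{aligned}$$

The second line uses (5) and the cover property for the pairs in $B$. Applying this bound to the optimal policies of both kernels proves (1). ∎

## B Lower bound

### B.1 Construction

In this appendix, *time* is the number of transitions made so far. An online episode takes actions at times $0,\dots,T-1$. Put

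$$\nu=\frac{\Lambda(\ell)}{\ell}=\min\Big\{\Big(\frac H\ell\Big)^{1/3},\frac HD\Big\},\qquad k=\Big\lceil\frac\nu2\Big\rceil,\qquad m=\Big\lfloor\frac H{8\nu}\Big\rfloor,\qquad\sigma=2m+D+3.$$

Then $1\le\nu\le H^{1/3}$. For large $H$ we have $m\ge H/(16\nu)$ and

$$(k-1)\sigma+2m+5\le\tfrac78H+\tfrac32H^{1/3}+5\le H.\tag{6}$$

The actions are $\mathsf L$ and $\mathsf R$, and the family is indexed by $\xi\in\{\mathsf L,\mathsf R\}^k$. Let $\Delta=2\varepsilon e^\ell$. The assumption on $N$ gives $\Delta<0.1$. All probability not assigned below goes to an absorbing sink.

- **Spine.** The states $u_0=s_1,u_1,\dots,u_{(k-1)\sigma}$ form a path, along which $\mathsf R$ advances. For $0\le j<k$, action $\mathsf L$ at $u_{j\sigma}$ leads to the state $(j,m)$.
- **Corridors.** For $0\le j\le k$, corridor $j$ has states $(j,0),\dots,(j,m)$. Action $\mathsf L$ lowers a positive second coordinate by one. Action $\mathsf R$ raises a second coordinate below $m$ by one.
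- **Links.** For $j<k$, action $\mathsf L$ at $(j,0)$ leads to $(j+1,0)$ with probability $e^{-\ell}$.
- **Targets.** For $1\le j\le k$, action $\mathsf R$ at $(j,m)$ starts a deterministic path on which actions have no effect. This path reaches a state $x_j$ after $t_j=H-4-2m-(j-1)\sigma$ transitions in all. By (6), $t_j\ge1$.
- **Goals.** At $x_j$, action $\xi_j$ leads to a state $y_j$ with probability $\frac12+\Delta$. The other action does so with probability $\frac12-\Delta$.

There are $O(kH)=O(H^{4/3})$ states. Only the last item depends on $\xi$.

A policy with a clock can enter corridor $j-1$ from the spine, cross it leftwards, take the link, and cross corridor $j$ rightwards. With probability $e^{-\ell}$ it reaches $x_j$, at time

$$(j-1)\sigma+2m+2+t_j=H-2.$$

A trajectory that enters corridor $j$ directly from the spine reaches $x_j$ no earlier than time $j\sigma+1+t_j=T$. This is too late to take an action there.

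### B.2 Every memoryless policy neglects a target

We use the Carne–Varopoulos inequality (Lyons and Peres, 2016, Theorem 13.4). If an irreducible Markov kernel $Q$ is reversible with respect to $\omega$, then for all $t\ge1$,

$$Q^t(x,y)\le2\sqrt{\omega(y)/\omega(x)}\,\exp\big(-\mathrm{dist}(x,y)^2/(2t)\big),$$

where $\mathrm{dist}$ is the distance in the transition graph.

**Lemma B.1.** For a memoryless policy, let $q_j$ be the probability that an online episode takes an action at $x_j$. These numbers do not depend on $\xi$, and $\min_jq_j\le\exp(-\Lambda(\ell)/2048)$.

*Proof.* No target can be reached from a target, so $\xi$ does not affect $q_j$.

Let $a_j$ be the probability of reaching $(j,m)$ from $(j,0)$ within $T$ steps. Let $b_j$ be the same probability in the opposite direction. We first show that

$$a_jb_j\le\kappa^2,\qquad\text{where }\kappa=2Te^{-m^2/(2T)}.\tag{7}$$

A trajectory that leaves a corridor never returns to it. So replacing its two exits by self-loops can only increase $a_j$ and $b_j$. If some move between neighboring states has probability zero, then $a_jb_j=0$. Otherwise we have an irreducible birth-and-death chain, which is reversible. Summing the Carne–Varopoulos inequality over $1\le t\le T$ gives

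$$a_j\le\kappa\sqrt{\omega(m)/\omega(0)},\qquad b_j\le\kappa\sqrt{\omega(0)/\omega(m)},$$

and (7) follows.

An episode that acts at $x_j$ must enter corridor $j$ through its link. Hence $q_j\le a_j$.

An episode that acts at $x_k$ leaves the spine into some corridor $i<k$. If $i=0$, it must survive all $k$ links. If $i\ge1$, it must cross corridor $i$ leftwards. Conditioning on $i$ gives

$$q_k\le\max\{e^{-k\ell},b_1,\dots,b_{k-1}\}.$$

If $q_j>\kappa$ for all $j$, then (7) gives $b_j<\kappa$ for all $j\ge1$. In either case,

$$\min_jq_j\le\max\{e^{-k\ell},\kappa\}.$$

It remains to bound these two terms. We have $k\ell\ge\Lambda(\ell)/2$ and $\kappa\le4H\exp(-H/(1024\nu^2))$. Since $H/\nu^2\ge H^{1/3}$, the latter is at most $\exp(-H/(2048\nu^2))$ for large $H$. Finally, $H/\nu^2\ge\ell\nu=\Lambda(\ell)$. ∎

### B.3 Proof of Theorem 5.2

**A good policy reveals $\xi_j$.** Let $r_j$ be one at $y_j$ and zero elsewhere. For any policy, let $m_a$ be its probability of playing $a$ at $x_j$ by time $H-2$. These probabilities do not depend on $\xi$. The link into corridor $j$ can be tried only once, so $m_{\mathsf L}+m_{\mathsf R}\le e^{-\ell}$. Writing $\bar\xi_j$ for the action other than $\xi_j$, the policy has value

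$$\tfrac12(m_{\mathsf L}+m_{\mathsf R})+\Delta\,(m_{\xi_j}-m_{\bar\xi_j}).$$

The optimal value is $e^{-\ell}(\frac12+\Delta)=\frac12e^{-\ell}+2\varepsilon$. Every $\varepsilon$-optimal policy therefore has $m_{\xi_j}>m_{\bar\xi_j}$.

**The learner misses one coordinate.** Draw $\xi$ uniformly. First consider a modified experiment in which the offline data, but not the online data, are generated with $\Delta=0$. Then $\pi_{ex}$ is independent of $\xi$.

Let $J$ be the first index that minimizes $q_j$ for $\pi_{ex}$. By Lemma B.1 and the bound on $K$, with probability at least $7/8$ no online episode acts at $x_J$. On this event the likelihood of the observations does not involve $\xi_J$. So $\xi_J$ remains uniform given the observations and the learner's random bits. The output for $r_J$ therefore fails to be $\varepsilon$-optimal with probability at least $7/16$.

For each $\xi$, the Kullback–Leibler divergence of one true offline sample from one modified sample is at most $4\Delta^2$. By Pinsker's inequality, the two datasets are within total variation $\sqrt{2N\Delta^2}\le1/8$. In the true experiment, the learner thus fails on some $r_j$ with probability at least $5/16$, on average over $\xi$. The same bound holds for some fixed $\xi$.

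**Every transition is known.** All positive transition probabilities are at least $e^{-\ell}$. If $\mu$ is uniform and $N\ge4Se^\ell\Phi$, each of the at most $4S$ possible triples has expected count at least $2\Phi$. By a Chernoff bound, all of them are known except with probability $4Se^{-\Phi/4}\le1/16$. ∎

### B.4 Proof of Corollary 5.3

In the stated range, $L=\Theta(\log(1/\varepsilon))$ and $L\log(4H)\le H$. Also $\Lambda(\log(1/\varepsilon))\ge\log(1/\varepsilon)$, which absorbs the logarithm of the prefactor in Theorem 5.1. This gives the upper bounds.

For the lower bound, apply Theorem 5.2 with uniform $\mu$, $\ell=\frac14\log(1/\varepsilon)$ and $N=\lfloor\varepsilon^{-3/2}/512\rfloor$. The condition $N\ge4Se^\ell\Phi$ holds for large $H$, because $S\Phi=O(H^{10/3}\log H)$ while $\varepsilon^{-5/4}\ge H^{15/4}$. Moreover $\Lambda(\ell)\ge\Lambda(4\ell)/4$.

The condition on $D$ in the last claim says exactly that the second term of $\Lambda(\log(1/\varepsilon))$ is the smaller one. ∎

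## C Exploration with a small counter

We prove Theorem 5.4. We first tilt the transitions so that every relevant target can be reached with probability close to one. A mild discount then suffices to meet the deadline. A counter limits the total amount of tilting, which lets us return to the real transitions at polynomial cost.

Let $p=\widehat P^\dagger$, completed to a stochastic kernel by $s^\dagger$. Put

$$\tau'=\frac{\tau}{SH},\qquad M=\Big\lceil25\log\frac{2H}{\tau'}\Big\rceil,\qquad\theta'=\frac1{6HSA}.$$

Call $x\in\mathcal S$ *significant* if some policy visits it in the first $H$ steps with probability at least $\tau'$. Any policy makes at most $\tau$ expected visits to the other states of $\mathcal S$.

### C.1 Charging for a tilt

A *tilt* of $(s,a)$ is a function $\lambda\ge0$ of the next state with $\mathbb E\lambda=1$, where $\mathbb E$ is taken under $p(\cdot\mid s,a)$. Its *charge* is

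$$\chi(s')=\chi_0+\log\max\{1,\lambda(s')/2\},\qquad\chi_0=\log\mathbb E\big[\lambda\min\{\lambda,2\}\big].$$

**Lemma C.1.** We have $\chi\ge0$, $\ \mathbb E[\lambda^2e^{-\chi}]=1$, and $\mathbb E[\sqrt\lambda\,e^{\chi/12}]\le1$.

*Proof.* Let $\psi(\lambda)=\min\{(\lambda-1)^2,1\}$. Since $\lambda\min\{\lambda,2\}=2\lambda-1+\psi(\lambda)$, we have $e^{\chi_0}=1+\mathbb E\psi(\lambda)\ge1$. This gives the first claim. The second follows from $\lambda^2/\max\{1,\lambda/2\}=\lambda\min\{\lambda,2\}$.

For the third claim, we use

$$\sqrt\lambda\,\max\{1,\lambda/2\}^{1/12}\le\frac{1+\lambda}2-\frac{\psi(\lambda)}{12}.$$

For $\lambda\le2$ this holds because $\frac{1+\lambda}2-\sqrt\lambda=\frac{(\lambda-1)^2}{2(1+\sqrt\lambda)^2}$ and $2(1+\sqrt2)^2<12$. For $\lambda>2$ the left side has derivative at most $7/(12\sqrt2)$, which is less than the derivative $1/2$ of the right side. Taking expectations gives

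$$\mathbb E[\sqrt\lambda\,e^{\chi/12}]\le e^{\chi_0/12}\Big(1-\frac{e^{\chi_0}-1}{12}\Big)\le e^{\chi_0/12}\Big(1-\frac{\chi_0}{12}\Big)\le1.\qquad∎$$

### C.2 An auxiliary MDP

For a significant state $x$, let $v_h^x(s)$ be the largest probability of hitting $x$ from $s$ within $h$ transitions. Suppose that $s\ne x$, $1\le h<H$ and $v_h^x(s)>0$, and let $a$ be an optimal first action. Then $v_{h-1}^x(\cdot)/v_h^x(s)$ is a tilt of $(s,a)$. Collect these finitely many tilts.

The auxiliary MDP has states $(s,z)$ with $z\in\{0,\dots,M\}$ and starts at $(s_1,0)$. It has two kinds of action.

- *Move with $(a,\lambda)$*, where $\lambda$ is a collected tilt of $(s,a)$. The next state $s'$ has law $\lambda(s')p(s'\mid s,a)$. The counter $z$ then increases by a Poisson variable of mean $2\chi(s')$. If it exceeds $M$, the process ends.
- *Stop with $a$*. The process ends and receives a reward $w(s,a)$. There is no other reward.

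Every significant $x$ can be reached in this MDP by step $H$ with probability at least $1-1/(2H)$. To see this, follow its tilts for $h=H-1,H-2,\dots$, at first ignoring the cap on $z$. The process then reaches $x$ almost surely by step $H$. The product $Z$ of the realized tilt values telescopes to $1/v^x_{H-1}(s_1)\le1/\tau'$.

The process $(25/24)^zZ^{-1/2}$ is a supermartingale, because one move multiplies it in expectation by $\mathbb E[\sqrt\lambda\,e^{\chi/12}]\le1$. By Markov's inequality, the final value of $z$ exceeds $M$ with probability at most $(\tau')^{-1/2}(24/25)^M\le1/(2H)$, as claimed.

For a memoryless policy $\pi$ of the auxiliary MDP, let $y^\pi(s,a)$ be its probability of stopping at $s$ with $a$ in the first $H$ steps. Apply the fixed-point argument of Section 4.2 with the discounted score at discount $\beta=1-1/H$. It gives a policy $\pi$ that is discount-optimal for the reward $w=\theta'/\max\{\theta',y^\pi\}$.

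Suppose that $y^\pi(x,a)\le\theta'$ for a significant $x$. Then $w(x,a)=1$, so the optimal value is at least $\beta^{H-1}(1-\frac1{2H})$. The value of $\pi$ is at most $SA\theta'+\beta^H$. Together these give

$$\frac1{6H}\ge\frac{\beta^{H-1}}{2H}\ge\frac1{2eH},$$

which is false. Hence $y^\pi(x,a)>\theta'$ for all significant $x$ and all $a$.

### C.3 Proof of Theorem 5.4

The controller follows $\pi$ and updates the counter by the same Poisson rule, but its next states come from the environment. When $\pi$ stops with $a$, the controller plays $a$. After a stop, an overflow or an unknown triple, it enters one extra memory state and plays uniformly.

The tilt does not affect the environment. It can therefore be drawn during the update, from its conditional law given $(s,z,a)$. So this is a controller with $M+2$ memory states in the sense of Section 3.

Run it under $p$, and let $E$ be the event that it stops at a significant $x$ with $a$ in the first $H$ steps. Freeze $Z$ and the uncapped counter $z$ at the first stop, overflow or absorption, or at step $H$ if none has occurred. A change of measure gives $y^\pi(x,a)=\mathbb E[Z\mathbf 1_E]$.

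One move multiplies $Z^22^{-z}$ in expectation by $\mathbb E[\lambda^2e^{-\chi}]=1$, so $\mathbb E[Z^22^{-z}]=1$. On $E$ we have $z\le M$. The Cauchy–Schwarz inequality gives

$$(\theta')^2<y^\pi(x,a)^2\le\mathbb E[Z^22^{-z}]\;\mathbb E[2^z\mathbf 1_E]\le2^M\Pr(E).$$

The controller is therefore a $\theta$-cover for $\widehat P^\dagger$ with $\theta=2^{-M}(\theta')^2\ge(\varepsilon/(SAH))^C$. Lemma 6.2 completes the proof. ∎
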